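# Sharp Limits of Robust Regression via Online Feature Selection under Subset Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lei, Zhao, Boedihardjo and Lu study $\mu$-sparse regression when $p$ features arrive in a stream and $t$ responses are corrupted. Under subset restricted strong convexity (SRSC), they state that their algorithm obtains a share $1/(1+\alpha)$ of the true model's loss reduction. At the customary step length, $\alpha=\kappa^2$ for condition number $\kappa$. We study how small $\alpha$ can be when passes times memory is $o(p)$, allowing arbitrary dense noise and feature order. The answer depends on the number $q$ of samples that the output discards.

1. For $q=t$, the optimal $\alpha$ is exactly $\kappa(\mu-1)$, attained by keeping the best single feature.
2. For $q>t$, one pass with $\mu$ stored features attains $\kappa q/(q-t)$. For large $\mu$, nothing below $(\kappa-1)q/(q-t)$ is possible. Our algorithm approaches this value when SRSC tolerates many more than $q$ deletions.
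3. Suppose that $q=t$ and SRSC tolerates $t$ deletions. A share independent of $\mu$ is attainable if the fraction of clean response energy explained by the true model is above $\kappa-1$, and not if it is below.

In particular, the stated bound cannot hold for $\kappa>2$, large $\mu$ and $q$ close to $t$, even without dense noise. The lower bounds are unconditional. They require $t$ to be at least a large multiple of $\log p$, and the number of samples to be a large multiple of the number of tolerated deletions.

## I. Introduction

A regression dataset may have too many features to hold in memory and also contain responses altered by an adversary. Zhang et al. [1] posed this combined problem and proposed the algorithm RoOFS, which retains $\mu$ features and an estimate $\hat S$ of the uncorrupted set $S_*$. Let $f_S$ be the squared loss on a set $S$ of samples. When $|\hat S|\le|S_*|$, their main guarantee [1, Lemma 2 and Theorem 3] reads

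$$f_{\hat S}(\hat\beta)\le\frac{\alpha}{1+\alpha}f_{S_*}(0)+\frac1{1+\alpha}f_{S_*}(\beta^*).\tag{1}$$

Their $\alpha$ depends only on the step length and the SRSC constant.

Either difficulty alone permits such a bound. With unlimited memory, exhaustive search gives $\alpha=0$. Without corruption, keeping the $\mu$ features most correlated with the response gives $\alpha=\kappa-1$ [9]. When both are present, each feature may look useful on a different subset of the samples. The learner must then find features that agree on one subset, and we show that this can require memory linear in $p$.

Let $t$ samples be corrupted and $q$ be discarded. Under SRSC and the size conditions of Definition 3, our contributions are as follows.

- *The exact constant when the corruption size is matched.* For $q=t$, every $\kappa>1$ and every $\mu\ge2$, the best $\alpha$ in (1) is $\kappa(\mu-1)$. In the worst case, selecting $\mu$ features is no better than selecting one (Theorem 6).
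- *The value of discarding extra samples.* For $q>t$ and large $\mu$, the best $\alpha$ lies between $(\kappa-1)q/(q-t)-o(1)$ and $\kappa q/(q-t)$. The gap closes as the number of deletions tolerated by SRSC grows relative to $q$. For $q\ge2t$, the upper bound is linear in $\kappa$ rather than quadratic (Theorem 7).
- *A sharp signal threshold.* When $q=t$ and SRSC tolerates $t$ deletions, the dependence on $\mu$ disappears once the true model explains more than a fraction $\kappa-1$ of $f_{S_*}(0)$. It persists below that fraction (Theorem 8).

Section II reviews earlier work and Section III formulates the problem. Section IV gives the algorithms, and Section V proves the upper and lower bounds. Section VI compares them with the bound of [1], and Section VII concludes.

## II. Related Work

### A. Robust Regression Model

The trimmed squared loss is due to Rousseeuw [2]. Bhatia et al. [3] analyze hard thresholding under subset strong convexity and smoothness, and Chen et al. [4] use trimmed inner products. Diakonikolas et al. [5] obtain optimal rates for Gaussian covariates with adaptively contaminated responses. All of these methods have access to every feature.

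Mount et al. [6] consider approximations to the trimmed loss that discard extra samples. We measure how much this relaxation helps when memory is limited.

### B. Online Feature Selection

Grafting [7] and online substitution [8] select from a stream of features with clean responses. Das and Kempe [9] and Elenberg et al. [10] bound the quality of correlation screening and greedy selection through restricted eigenvalues. Our algorithms build on those arguments. The new ingredients are the sample weights and the matching lower bounds.

The closest impossibility result is that of Elenberg et al. [11]. It concerns abstract weakly submodular functions and one-pass algorithms that store elements. Ours concern regression instances, arbitrary memory contents and multiple passes. Lin et al. [12] prove a conditional running-time barrier for sparse least squares in terms of $\kappa$. The memory bounds of [13], [14] apply to streams of samples rather than features. We know of no earlier lower bound on $\alpha$ in the presence of corruption.

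Our reduction uses multiparty set disjointness, as in [15] and, for maximum coverage, [16].

## III. Problem Formulation

The rows $x_1,\dots,x_p\in\mathbb R^n$ of $X$ are the features, and

$$y=X^T\beta^*+u+\varepsilon,\qquad \|\beta^*\|_0\le\mu .$$

The corruption $u$ is supported in a set $O$ of size $t\ge1$, and $S_*=[n]\setminus O$. The model of [1] has Gaussian $\varepsilon$, but its analysis is deterministic, and we allow any $\varepsilon$. An instance is *noiseless* if $\varepsilon=0$.

**Table I. Notation**

| Notation | Explanation |
|---|---|
| $t$, $q$ | numbers of corrupted and discarded samples, $t\le q<n$ |
| $s$ | number of deletions tolerated by SRSC, $s\ge t$ |
| $f_S(\beta)$ | $\lVert y_S-X_S^T\beta\rVert^2$ |
| $F_q(\beta)$ | minimum of $f_S(\beta)$ over sets $S$ of size $n-q$ |
| $f_0$, $f_*$ | $f_{S_*}(0)$ and $f_{S_*}(\beta^*)$ |

An algorithm has free access to $y$ and the parameters. It reads the features in order $R$ times and keeps at most $M$ bits between features. It may be randomized, and its computation is unrestricted. It returns a $\mu$-sparse $\hat\beta$, which is evaluated on the best set $\hat S$ of size $n-q$.

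For $\alpha\ge0$, the output is *$\alpha$-accurate* if (1) holds, that is, if

$$f_0-F_q(\hat\beta)\ge\frac{f_0-f_*}{1+\alpha}.\tag{2}$$

An instance has *signal strength* $\varrho\in(0,1]$ if $f_0>0$ and $f_*\le(1-\varrho)f_0$.

## IV. The Proposed Methodology

Our main algorithm discards samples fractionally while it selects features. It commits to a set $\hat S$ only at the end.

**Definition 1 (Trimming Weights).** Trimming weights are a vector $\omega\in[0,1]^n$ with $\sum_i\omega_i=q$.

We use two rules, both computed before any feature arrives.

*Ramp rule, for $q>t$.* Put $\vartheta=t/q$ and $\nu=1-\vartheta$. Set $\omega_i=0$ if $y_i=0$, and otherwise

$$\omega_i=\min\Big\{1,\ \frac1\nu\Big(1-\frac{\tau^2}{y_i^2}\Big)_+\Big\}.\tag{3}$$

If $y$ has more than $q$ nonzero entries, continuity gives a $\tau>0$ with $\sum_i\omega_i=q$. Otherwise we return $\hat\beta=0$, which has $F_q(0)=0$.

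*Logarithmic rule, for $q=t$ and signal strength $\varrho>\kappa-1$.* Put

$$\Delta=\sqrt\varrho-\sqrt{\kappa-1},\qquad \Lambda=\frac{\kappa}{\Delta\sqrt{\kappa-1}},$$

and choose trimming weights that maximize the concave function

$$\sum_{i:\,y_i\ne0}y_i^2\big(\log\omega_i+(\Lambda-1)\omega_i\big).\tag{4}$$

The logarithm is used for its first-order condition, as in proportional fairness [17].

> **Algorithm 1: Weighted substitution**
> 1. Set $\psi_i=(1-\omega_i)y_i$ for all $i$, and $\Psi=\emptyset$.
> 2. When $x_j$ arrives, compute $c_j=\langle x_j,\psi\rangle$ and add feature $j$ to $\Psi$.
> 3. If $|\Psi|>\mu$, remove a feature with the smallest $|c_j|$.
> 4. After the pass, return $\hat\beta_j=c_j/\kappa$ for $j\in\Psi$ and $\hat\beta_j=0$ otherwise.

> **Algorithm 2: Best single feature**
> 1. When $x_j$ arrives, minimize $F_q$ over vectors supported on $\{j\}$.
> 2. Keep the best feature and coefficient seen so far, and return them after the pass.

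Step 1 of Algorithm 2 takes polynomial time, since the order of the absolute residuals changes at only $O(n^2)$ values of the coefficient. Both algorithms are deterministic, make one pass, and retain at most $\mu$ features. These features suffice to compute $\hat S$.

## V. Theoretical Analysis

**Definition 2 (SRSC Property).** For $\kappa>1$, the matrix $X$ is $(\kappa,s)$-SRSC if

$$\|v\|^2\le\|X_S^Tv\|^2\le\kappa\|v\|^2$$

for all $2\mu$-sparse $v$ and all $S$ with $|S|\ge n-s$.

For $s=t$, the left inequality is the SRSC property of [1], scaled so that its constant $\varphi_\mu$ equals $2$. The right inequality gives the customary step length $\eta=1/(2\kappa)$. The value $\alpha=(\eta\varphi_\mu)^{-2}$ of [1] is then $\kappa^2$. All upper bounds below assume Definition 2.

**Definition 3 (Out of Reach).** Fix $\kappa>1$, $\mu\ge2$ and $k\ge1$. A guarantee is *out of reach* if there is a constant $C$, depending on these parameters and on the guarantee, with the following property. Whenever

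$$p\ge C,\qquad t\ge C\log p,\qquad t\le q\le kt,\qquad s\ge t,\qquad n\ge Cs,\tag{5}$$

every algorithm that meets the guarantee with probability at least $2/3$ on each $(\kappa,s)$-SRSC instance has $RM\ge c_0p/\mu^3$. Here $c_0>0$ is an absolute constant. When stated, we restrict to $s=t$ or to a subclass of instances.

### A. Lemmas for the Upper Bounds

We use one elementary fact repeatedly.

($\ast$) If $d\in[0,1]^n$ has sum at most an integer $\ell\le n$, and $a_i\ge0$, then $\sum_i d_ia_i$ is at most the sum of the $\ell$ largest $a_i$.

**Lemma 1.** *For any trimming weights and any $\mu$-sparse $\beta$, Algorithm 1 satisfies*

$$F_q(\hat\beta)\le\sum_i(1-\omega_i)y_i^2-2\langle\psi,X^T\beta\rangle+\kappa\|\beta\|^2 .$$

*Proof.* By ($\ast$), $F_q(\hat\beta)\le\sum_i(1-\omega_i)(y_i-(X^T\hat\beta)_i)^2$. Expanding and using $\|X^T\hat\beta\|^2\le\kappa\|\hat\beta\|^2$ proves the claim for $\beta=\hat\beta$. The right side is a constant plus $\sum_j(\kappa\beta_j^2-2c_j\beta_j)$, which $\hat\beta$ minimizes over $\mu$-sparse vectors. ∎

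**Lemma 2.** *With the ramp rule, Algorithm 1 is $\alpha$-accurate for $\alpha=\kappa/\nu$. If $s>q+t$, it is also $\alpha$-accurate for $\alpha=(\kappa-1)/(\nu(1-\theta))$, where $\theta=q/(s-t)$.*

*Proof.* Put $\beta=\beta^*/(1+\alpha)$, $b=\|\beta\|$, $g=X^T\beta$ and $E=\|g_{S_*}\|^2$. SRSC gives $E\ge b^2$ and $\|g_O\|^2\le\kappa b^2-E$.

The right side of (1) equals $f_0-2\langle y_{S_*},g_{S_*}\rangle+(1+\alpha)E$. Let $D$ be $F_q(\hat\beta)$ minus this quantity. We must show $D\le0$. By Lemma 1,

$$D\le\sum_{S_*}\omega_i(2y_ig_i-y_i^2)+\sum_{O}(1-\omega_i)(y_i^2-2y_ig_i)+\kappa b^2-(1+\alpha)E.\tag{6}$$

Rule (3) gives

$$y_i^2(1-\nu\omega_i)\ge\tau^2\ \text{ if }\omega_i>0,\qquad y_i^2(1-\nu\omega_i)\le\tau^2\ \text{ if }\omega_i<1.\tag{7}$$

For the first claim, take $\theta=0$ and $d_i=1$. For the second, take $d_i=\min\{1,\omega_i/\theta\}$. In both cases let

$$\pi=1-\nu\theta,\qquad H=\frac{\pi}{\pi-\vartheta},\qquad E'=\sum_{S_*}d_ig_i^2 .$$

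Since $\pi\le1$ and $\pi-\vartheta=\nu(1-\theta)$, we have $1/\nu\le H\le1/(\nu(1-\theta))$.

*Uncorrupted samples.* If $\omega_i>0$, then $\omega_i/d_i=\max\{\omega_i,\theta\}$ and $2\omega_iy_ig_i\le\nu\omega_i^2y_i^2/d_i+d_ig_i^2/\nu$. Also $1-\nu\max\{\omega_i,\theta\}\ge\pi(1-\nu\omega_i)$. By (7), the first sum in (6) is therefore at most

$$-\pi\tau^2\sum_{S_*}\omega_i+E'/\nu .$$

*Corrupted samples.* We have $1-\omega_i\le(1-\nu\omega_i)(1-\vartheta\omega_i)$. Hence $(1-\omega_i)y_i^2\le\tau^2(1-\vartheta\omega_i)$, by (7) if $\omega_i<1$ and trivially otherwise. Since $(\pi/\vartheta-1)(H-1)=1$,

$$y_i^2-2y_ig_i\le(\pi/\vartheta)y_i^2+(H-1)g_i^2 .$$

Using $t/\vartheta=q$, the second sum in (6) is at most

$$\pi\tau^2\Big(q-\sum_O\omega_i\Big)+(H-1)(\kappa b^2-E).$$

The terms in $\tau^2$ cancel because $\sum_i\omega_i=q$. Thus

$$D\le E'/\nu+H\kappa b^2-(H+\alpha)E .$$

For the first claim, $E'=E$ and $H=1/\nu$, so $D\le(\kappa/\nu)(b^2-E)\le0$.

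For the second, $\sum_i d_i\le q/\theta=s-t$. By ($\ast$), $E'$ is at most the squared norm of $g$ on some $s-t$ samples of $S_*$. Deleting these samples and $O$ leaves squared norm at least $b^2$, so $E'\le E-b^2$. Since $1/\nu\le H$, we get $D\le H(\kappa-1)b^2-\alpha E\le0$. ∎

**Lemma 3.** *If $q=t$ and the signal strength is $\varrho>\kappa-1$, then Algorithm 1 with the logarithmic rule satisfies $F_t(\hat\beta)\le(1-\Delta^2/\kappa)f_0$.*

*Proof.* All sums run over indices with $y_i\ne0$. For these, the maximizer of (4) has $\omega_i>0$. Let $o$ be the indicator vector of $O$, and put

$$\Gamma=\sum_i(\omega_i-o_i)y_i^2=f_0-\sum_i(1-\omega_i)y_i^2 .$$

The vector $o$ satisfies Definition 1, so the derivative of (4) in the direction $o-\omega$ is nonpositive. This says $\sum_Oy_i^2/\omega_i\le\|y\|^2+(\Lambda-1)\Gamma$. Consequently,

$$V:=\sum_i\frac{(o_i-\omega_i)^2y_i^2}{\omega_i}=\sum_O\frac{y_i^2}{\omega_i}-\|y_O\|^2+\Gamma\le f_0+\Lambda\Gamma.\tag{8}$$

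Let $h=X^T\beta^*/\|\beta^*\|$. Some positive multiple of $h$ reduces the loss on $S_*$ by at least $\varrho f_0$. Hence

$$\langle y_{S_*},h_{S_*}\rangle\ge\sqrt{\varrho f_0}\,\|h_{S_*}\|\ge\sqrt{\varrho f_0}.$$

By SRSC, any $t$ entries of $h$ have squared norm at most $\kappa-1$. So ($\ast$) gives $\sum_i\omega_ih_i^2\le\kappa-1$. By Cauchy–Schwarz,

$$\langle\psi,h\rangle=\langle y_{S_*},h_{S_*}\rangle+\sum_i(o_i-\omega_i)y_ih_i\ge\sqrt{\varrho f_0}-\sqrt{(\kappa-1)V}.$$

Lemma 1, applied to the best multiple of $\beta^*$, gives $f_0-F_t(\hat\beta)\ge\Gamma+\langle\psi,h\rangle^2/\kappa$. Write $V=\zeta^2f_0$ with $\zeta\ge0$. Then (8) yields

$$\frac{f_0-F_t(\hat\beta)}{f_0}\ge\frac{\zeta^2-1}{\Lambda}+\frac{(\sqrt\varrho-\zeta\sqrt{\kappa-1})_+^2}{\kappa}.$$

The right side is convex in $\zeta$. By the choice of $\Lambda$, its derivative vanishes at $\zeta=1$, where its value is $\Delta^2/\kappa$. ∎

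### B. Lemmas for the Lower Bounds

Fix a response $y$ and $2p$ *groups*, where group $j$ consists of vectors $x_{1j},\dots,x_{\mu j}$. A *planted stream* is a sequence of $p$ of these vectors that contains one whole group and at most one vector from each other group. The vectors of the whole group are *planted*, and the rest are *decoys*.

**Lemma 4.** *Let $\mu\ge2$, and let $p$ be large in terms of $\mu$. Suppose that on every planted stream, with probability at least $2/3$, the support of the output contains a planted feature. Then $RM\ge c_0p/\mu^3$.*

*Proof.* We use the following theorem [18], [19]. Suppose that $\mu$ players hold sets $Z_1,\dots,Z_\mu\subseteq[N]$, which are either pairwise disjoint or disjoint apart from one element common to all. Distinguishing the two cases with error at most $1/3$ requires $\Omega(N/\mu)$ bits of blackboard communication.

Let $N=\lfloor p/\mu\rfloor$. Position $(i-1)N+j$ of the stream carries $x_{ij}$ if $j\in Z_i$. Every other position $\ell\in[p]$ carries $x_{1,N+\ell}$. If the sets have a common element, the stream is planted.

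Player $i$ can generate the $i$th block of $N$ positions, and the last player also generates the remainder. The players therefore simulate the algorithm with $\mu RM$ bits. The last player announces the output's support. The players then test whether any of the corresponding elements $j$ lies in all their sets, using $O(\mu\log p+\mu^2)$ further bits in total.

This test never accepts disjoint sets, and it accepts intersecting sets with probability at least $2/3$. Hence $\mu RM+O(\mu\log p+\mu^2)=\Omega(p/\mu^2)$. ∎

Each vector in a planted stream can be named with $O(\log p)$ bits. The lemma thus also covers algorithms that store real-valued features exactly.

In the next construction, each group has its own candidate set of corrupted samples. Decoys help little together because their candidate sets disagree.

**Lemma 5.** *Fix $\mu\ge2$, $k\ge1$, $0<a\le1$, $\sigma>0$ and $0<\xi\le\min\{1,\sigma^2/a^2\}$. Put*

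$$Z=\frac{a^2\sigma^2(1-\xi)^2}{\sigma^2+a^2\xi^2}\le a^2(1-\xi)^2,\qquad W=a^2+\sigma^2-Z,\qquad K=1+\sigma^2-Z .$$

*Assume (5), and let $o(1)$ refer to $C\to\infty$. There are a response and groups such that every planted stream is an instance with the following properties.*

*(i) For every $2\mu$-sparse unit vector $v$ and every $S$ with $|S|\ge n-s$,*

$$1-a^2-o(1)\le\|X_S^Tv\|^2\le1+\sigma^2+Z+o(1).$$

*(ii) If $s=t$ and $Z<\sigma^2$, the lower bound in (i) may be replaced by*

$$\frac{\sigma^2-Z}{\sigma^2+Z}-O_\sigma(\mu^{-1/2})-o(1).$$

*(iii) $f_0-f_*\ge(a^2-o(1))f_0$. If $a=1$, the instance is noiseless.*

*(iv) Every $\mu$-sparse $v$ supported on decoys has $f_0-F_q(v)\le(\Phi+o(1))a^2f_0$, where*

$$\Phi=\frac{(k-1)\xi^2}{\sigma^2}+\frac{\Big(1-\xi+\xi\sqrt{kW/(\sigma^2\mu)}\Big)^2}{K-W/\mu}.\tag{9}$$

*Proof.* Let $m=t+\lceil\sigma^2t/(a\xi)^2\rceil$. The condition on $\xi$ gives $m-t\ge\max\{t,a^2t/\sigma^2\}$. Call the first $m$ samples the *cell*. Let $y$ be $1$ on the cell and $0$ elsewhere.

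*Features on the cell.* For each group $j$, choose a $t$-subset $O_j$ of the cell. Let $h_j\in\mathbb R^m$ equal $-\sigma/\sqrt t$ on $O_j$ and $a/\sqrt{m-t}$ elsewhere. The entries on $O_j$ are the largest in magnitude. So $h_j$ keeps squared norm at least $a^2$ after any $t$ deletions.

Write $h_j=z+w_j$, where $z$ is constant and $w_j$ has sum zero. The vector $z$ is the same for all groups, and its entries sum to

$$T=a\sqrt{m-t}-\sigma\sqrt t\ge0.$$

Then $\|z\|^2=T^2/m=Z+o(1)$. Within this proof, $Z$, $W$ and $K$ denote the exact values $\|z\|^2$, $\|w_j\|^2$ and $W+1-a^2$. These differ by $o(1)$ from the values in the statement.

Choose the sets $O_j$ independently and uniformly. We have

$$\langle w_j,w_l\rangle=W\,\frac{|O_j\cap O_l|-t^2/m}{t(1-t/m)} .$$

For $j\ne l$, Hoeffding's inequality for sampling without replacement [20] shows that the numerator exceeds $\delta t$ in magnitude with probability at most $2e^{-2\delta^2t}$. Since $t\ge C\log p$ and $m\ge2t$, we can fix sets for which all these inner products are $o(1)$.

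*Features off the cell.* In an auxiliary Euclidean space, take vectors $g_{ij}$ such that different groups are orthogonal and each group has Gram matrix $KI-(W/\mu)\mathbf 1\mathbf 1^T$. This matrix is positive semidefinite because $K-W=1-a^2\ge0$.

Let $n'=n-m$ and $s'=\max\{s,q\}$. There is a linear map $\Pi$ into $\mathbb R^{n'}$ such that

$$\|(\Pi g)_S\|^2=(1\pm o(1))\|g\|^2\tag{10}$$

whenever $g$ is a combination of at most $2\mu$ of the $g_{ij}$ and $S$ omits at most $s'$ coordinates. This is the "democracy" of random matrices [21].

To see it, give $\Pi$ independent $N(0,1/n')$ entries. For $\ell\ge d$, the singular values of an $\ell\times d$ standard Gaussian matrix lie in $\sqrt\ell\pm(\sqrt d+\lambda)$, except with probability $2e^{-\lambda^2/2}$ [22]. There are at most $(2\mu p)^{2\mu}(en'/s')^{s'}=e^{o(n')}$ choices of vectors and of $S$. A union bound with a suitable $\lambda=o(\sqrt{n'})$ gives (10).

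Define

$$x_{ij}=\big(h_j/\sqrt\mu,\ \Pi g_{ij}\big).$$

If $j_*$ is the planted group, let $O=O_{j_*}$, so that $f_0=m-t$. Let $\beta^*$ equal $a\sqrt{f_0/\mu}$ on each planted feature and zero elsewhere. The parts of $y-X^T\beta^*$ on $O$ and on $S_*$ define $u$ and $\varepsilon$.

*Proof of (i).* Let $v_D$ be the part of $v$ on decoys. Let $A\sqrt\mu$ and $A'\sqrt\mu$ be the sums of the planted and decoy entries of $v$. Then $A^2\le1-\|v_D\|^2$.

On the cell, $X^Tv$ equals $Ah_{j_*}+A'z+e$. Here $e$ is a combination of distinct vectors $w_j$ with coefficients $v_D/\sqrt\mu$, so

$$\|e\|^2\le(1+o(1))W\|v_D\|^2/\mu.\tag{11}$$

Put $J=A^2+\|v_D\|^2/\mu\le1$. The squared norm on the cell is $Z(A+A')^2+WJ+o(1)$, and $(A+A')^2\le2$. Off the cell, (10) gives squared norm $K-WJ+o(1)$, with or without deletions.

The sum of the two parts is at most $K+2Z+o(1)$. The second part alone is at least $K-W-o(1)$. This proves (i).

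*Proof of (ii).* Let $B=\sqrt{1-A^2}$, so that $|A'|\le\sqrt2B$. After $t$ deletions, the cell part has norm at least $a|A|-\sqrt{2Z}B-\|e\|$. Put $U=(a|A|-\sqrt{2Z}B)_+$. By (10) and (11),

$$\|X_S^Tv\|^2\ge U^2+(1-a^2)A^2+KB^2-O_\sigma(\mu^{-1/2})-o(1).$$

Since $K-1=\sigma^2-Z>0$, Cauchy–Schwarz gives

$$a^2A^2\le(U+\sqrt{2Z}B)^2\le\frac{\sigma^2+Z}{\sigma^2-Z}\big(U^2+(K-1)B^2\big).$$

Substituting this and using $A^2+B^2=1$ proves (ii).

*Proof of (iii).* On the uncorrupted part of the cell, $X^T\beta^*$ equals $a^2$. Off the cell it equals $a\sqrt{f_0}\,\Pi g_*$, where $g_*=\sum_ig_{ij_*}/\sqrt\mu$ has squared norm $1-a^2$. Hence

$$f_*=(1-a^2)^2f_0+(1+o(1))a^2(1-a^2)f_0=(1-a^2+o(1))f_0 .$$

If $a=1$, both terms vanish exactly.

*Proof of (iv).* Now $A=0$ and $|A'|\le\|v\|$. Let $Q$ be the set of discarded cell samples, so $|Q|\le q$. The entries of $e$ sum to zero, so their sum outside $Q$ has magnitude at most $\sqrt q\|e\|$. Using $(1-d)^2\ge1-2d$ on the cell, together with (10) and (11),

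$$F_q(v)\ge m-q-2\Big(T+(1+o(1))\sqrt{qW/\mu}\Big)\|v\|+(1-o(1))(K-W/\mu)\|v\|^2 .$$

Minimizing over $\|v\|$ gives

$$f_0-F_q(v)\le q-t+(1+o(1))\frac{(T+\sqrt{qW/\mu})^2}{K-W/\mu}.$$

Finally, $q\le kt$, $t/(a^2f_0)=\xi^2/\sigma^2+o(1)$ and $T/(a\sqrt{f_0})=1-\xi+o(1)$. Dividing by $a^2f_0$ gives (9). ∎

### C. Main Theorems

Each lower bound applies Lemma 5 in the same way. We choose parameters so that the ratio of the upper and lower constants in (i) or (ii) is below $\kappa$. Rescaling the features then gives $(\kappa,s)$-SRSC without changing the attainable losses.

Next, (iii) and (iv) show that no vector supported on decoys meets the guarantee. For $\alpha$-accuracy, it suffices that $\Phi<1/(1+\alpha)$. Lemma 4 then gives the memory bound.

**Theorem 6.** *Let $\kappa>1$ and $\mu\ge2$. Algorithm 2 is $\kappa(\mu-1)$-accurate for every $q\ge t$. For $q=t$, $\alpha$-accuracy is out of reach for every $\alpha<\kappa(\mu-1)$.*

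*Proof.* The upper bound is trivial if $\beta^*=0$. Otherwise, restrict the features in the support of $\beta^*$ to $S_*$. Let $\Sigma$ be their Gram matrix, and let $c$ be the vector of their inner products with $y_{S_*}$. Feature $j$ alone reduces $f_{S_*}$ by $c_j^2/\Sigma_{jj}$. Hence

$$f_0-f_*\le c^T\Sigma^{-1}c\le\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)}\max_j\frac{c_j^2}{\Sigma_{jj}}\le\big(1+\kappa(\mu-1)\big)\big(f_0-F_q(\hat\beta)\big).$$

For the lower bound, take $k=\xi=1$ and $\sigma^2<\kappa-1$, and let $a\to0$. The ratio in (i) tends to $1+\sigma^2<\kappa$, and

$$\Phi=\frac{W}{\sigma^2(\mu K-W)}\longrightarrow\frac1{1+(1+\sigma^2)(\mu-1)} .$$

This limit is below $1/(1+\alpha)$ when $\sigma^2$ is close enough to $\kappa-1$. ∎

**Theorem 7.** *For $q>t$, Algorithm 1 with the ramp rule is $\alpha$-accurate for*

$$\alpha=\frac{\kappa q}{q-t},\qquad\text{and, if }s>q+t,\text{ for}\qquad\alpha=\frac{(\kappa-1)q}{q-t}\cdot\frac{s-t}{s-t-q}.$$

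*Conversely, fix $k>1$. For $q\le kt$, $\alpha$-accuracy is out of reach in each of the following cases.*

*(a) $\alpha<(\kappa-1)\frac{k}{k-1}$, and $\mu$ is sufficiently large.*

*(b) $\kappa>10$, $s=t$, $1+\alpha<(\kappa-6)\frac{k}{k-1}$, and $\mu$ is sufficiently large. This holds even on noiseless instances.*

*(c) $\kappa\ge2$, $\mu\ge2$, and $1+\alpha<\frac{\kappa}{10}\min\{\mu,\frac{k}{k-1}\}$.*

*Proof.* The upper bounds are Lemma 2.

(a) Take $\sigma^2<\kappa-1$, and let $a\to0$ and $\mu\to\infty$. The ratio in (i) tends to $1+\sigma^2$, and

$$\Phi\to\frac{(k-1)\xi^2}{\sigma^2}+\frac{(1-\xi)^2}{1+\sigma^2}.$$

The minimum over $\xi\in(0,1)$ is $\big(1+\sigma^2k/(k-1)\big)^{-1}$. Take $\sigma^2$ close to $\kappa-1$.

(b) Take $a=1$, $\sigma^2=\kappa-6>4$ and $\xi=1/k$. Then $Z\le1$ and $K\ge\sigma^2$. As $\mu\to\infty$, the ratio given by (ii) has limit at most

$$\frac{(\sigma^2+2)(\sigma^2+1)}{\sigma^2-1}=\sigma^2+4+\frac6{\sigma^2-1}<\kappa .$$

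The limit of $\Phi$ is at most $(k-1)/(k\sigma^2)$.

(c) Take $\xi=1/k$, let $a\to0$, and then let $\sigma^2\uparrow\kappa-1$. With $\nu=1-1/k$,

$$\Phi\to\frac{\nu}{k(\kappa-1)}+\frac{(\nu+(k\mu)^{-1/2})^2}{\kappa-(\kappa-1)/\mu}\le\frac{2\nu+4\nu^2+4/\mu}{\kappa}\le\frac{10}{\kappa}\max\Big\{\nu,\frac1\mu\Big\}.\qquad∎$$

**Theorem 8.** *Let $s=t$, and consider instances of signal strength $\varrho$. Put $\Delta=\sqrt\varrho-\sqrt{\kappa-1}$.*

*(a) If $\Delta>0$, Algorithm 1 with the logarithmic rule attains $F_t(\hat\beta)\le(1-\Delta^2/\kappa)f_0$.*

*(b) If $\Delta<0$, $k\ge1$ and $c>k-1$, then $F_q(\hat\beta)\le(1-c)f_0$ is out of reach for $q\le kt$ and sufficiently large $\mu$. For $\kappa>2$, this holds on noiseless instances.*

*(c) If $1<\kappa<2$ and $\Delta>0$ is small enough in terms of $\kappa$, then $F_t(\hat\beta)\le(1-5\Delta^2/\kappa)f_0$ is out of reach for sufficiently large $\mu$.*

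*Proof.* Part (a) is Lemma 3.

(b) If $\kappa>2$, take $a=1$. Otherwise choose $a$ with $\varrho<a^2<\kappa-1$. Take $\sigma=a$ and $\xi=1$, so that $Z=0$. By (iii), the instances have signal strength $\varrho$. As $\mu\to\infty$, the ratio given by (ii) tends to $1+a^2<\kappa$, and $a^2\Phi\to k-1<c$.

(c) Take $k=1$, $a=\sqrt\varrho+\Delta/20$, $\sigma=\sqrt{\kappa-1}-\Delta/20$ and $\xi=\sigma^2/a^2$. For small $\Delta$ we have $\varrho<a^2<1$ and

$$Z\le a^2(1-\xi)^2\le4(a-\sigma)^2=4.84\,\Delta^2 .$$

As $\mu\to\infty$, the ratio given by (ii) tends to

$$1+\sigma^2+O_\kappa(\Delta^2)=\kappa-\tfrac1{10}\Delta\sqrt{\kappa-1}+O_\kappa(\Delta^2)<\kappa.$$

The limit of $a^2\Phi$ is at most $4.84\,\Delta^2/K$. This is below $5\Delta^2/\kappa$ for small $\Delta$, because $K\to\kappa$ as $\Delta\to0$. ∎

For $\kappa\ge2$ and every $\mu\ge2$, Theorems 6 and 7 together show that the best value of $1+\alpha$ has order $\kappa\min\{\mu,\,q/(q-t)\}$, with absolute constants.

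Some lower limit on $t$, as in (5), is necessary. With memory for $\mu\binom nt$ features, one can run correlation screening on every candidate uncorrupted set and obtain $\alpha=\kappa-1$.

## VI. Comparison of the Bounds

Table II evaluates the theorems at $\kappa=4$. The entries are computed from the formulas, and no experiments were run.

**Table II. Values of $\alpha$ for $\kappa=4$ and large $\mu$**

| $q/t$ | Stated in [1] | Attained for any $s\ge t$ | Optimal as $s/q\to\infty$ |
|---|---|---|---|
| 1 | 16 | $4(\mu-1)$ | $4(\mu-1)$ |
| 1.1 | 16 | 44 | 33 |
| 2 | 16 | 8 | 6 |
| 5 | 16 | 5 | 3.75 |

The bound of [1] can thus be improved when enough extra samples are discarded, and it cannot hold when few are. The failure does not depend on allowing arbitrary dense noise.

For example, at $\kappa=2.1$ it asserts that more than 18% of $f_0$ is removed on every noiseless instance. By Theorem 8(b), if $q\le1.1t$ and $\mu$ is large, no algorithm with $RM=o(p)$ can guarantee 11%. Taking $k$ closer to $1$ rules out any other fixed $\alpha$, and hence any other fixed step length.

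The proof in [1] applies the fixed-point condition of its iteration to the gradient on $S_*$. The iteration itself controls only the gradient on $\hat S$. Our results concern the worst-case guarantee and do not conflict with the Gaussian experiments of [1].

## VII. Conclusion

Under SRSC, the accuracy of robust regression with online features depends on how many samples are discarded beyond the corrupted ones. With none, the optimal constant for sublinear memory is $\kappa(\mu-1)$. If SRSC tolerates $t$ deletions, the dependence on $\mu$ disappears above signal strength $\kappa-1$ and persists below it. With $q>t$, the optimal constant tends to $(\kappa-1)q/(q-t)$ as $\mu$ and $s/q$ grow. One pass with $\mu$ stored features attains all of our upper bounds.

For $q>t$, the exact constant remains open when $\mu$ is small or $s$ is comparable to $q$. Our lower bounds also leave open the case of randomly ordered features.
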